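# Uniform consistency of the threshold estimator for jump-diffusion models of any dimension and jump activity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the threshold kernel estimator of Mancini and Renò for the level-dependent diffusion matrix of a jump-diffusion in $\mathbb R^d$, observed $n$ times at lag $\delta$ on a fixed interval. The characteristics are bounded, and the diffusion matrix is continuous with trace bounded away from zero. For Lipschitz kernels with light tails and positive at zero, we prove consistency uniformly over all visited points, in every dimension and for every Lévy jump part, when the bandwidth $h\to0$ and the threshold $\vartheta$ satisfy $\delta\ll\vartheta=O(h^4)$. For $d\ge3$ and compactly supported kernels, no weaker condition covers all Lévy jumps, and we also find the necessary and sufficient condition for jumps of finite variation. For $d\ge3$, Hölder exponent $\beta\le1$ and jump activity $1<\alpha<(1+\sqrt5)/2$, the minimax rate in this uniform norm is $n^{-\beta/(2\beta+2\alpha)}$, and the estimator attains it.

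## 1 Introduction

This paper is about recovering a whole volatility function from one discretely observed path. The state variable takes values in $\mathbb R^d$ and follows

$$dX_t=\mu_t\,dt+\sigma(X_t)\,dW_t+dJ_t,\qquad t\in[0,T],$$

where $W$ is a Brownian motion, $J$ is a jump process and $T$ is fixed. The target is $c=\sigma\sigma^\top$.

Mancini and Renò (2006) estimate $c(x)$ by a kernel average, with bandwidth $h$, of the squared increments below a threshold $\vartheta$. Their main theorem gives consistency at one visited level, for $d=1$ and Lévy jumps of finite variation. We prove consistency simultaneously at all visited points, in any dimension and with any jump activity. We assume bounded characteristics and a continuous $c$ with trace bounded away from zero. With $\delta$ the sampling lag and $\ell=\log(1/h)$, the conditions are $\vartheta/\delta\to\infty$ together with the following.

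| Jumps | Condition |
|---|---|
| activity $\alpha\le1$, including finite variation | $\delta\ell^2+\vartheta\ell=o(h^2)$ |
| activity $1<\alpha<2$, when $\vartheta=O(\delta\log n)$ | $\delta=o(h^{2\alpha})$ |
| arbitrary Lévy jumps | $\vartheta=O(h^4)$ |

For $d\ge3$ and compactly supported kernels, each condition is also necessary for consistency throughout the corresponding class. For $d\ge3$ the exponent $2\alpha$ also appears in a minimax lower bound, so no other estimator avoids it.

Kernel estimation of a scalar diffusion coefficient on a fixed interval goes back to Florens-Zmirou (1993). Bandi and Nguyen (2003) allow finite activity jumps, and the threshold method is due to Mancini (2009). Mancini and Renò (2011) add asymptotic normality under finite variation jumps, which Song and Wang (2017) extend to local polynomials. Park and Wang (2021) and Kim et al. (2021) develop the limit theory for recurrent scalar models. These results concern a fixed level and rest on local time. Schmisser (2013) bounds an $L^2$ risk on a fixed compact interval for stationary scalar models. In several dimensions, where local time is not available, Brugière (1993) and Bandi and Moloche (2018) prove pointwise limit theorems for continuous diffusions.

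Jumps of infinite variation are better understood when volatility is estimated as a function of time: see Jacod and Reiß (2014), Jacod and Todorov (2014) and Boniece et al. (2025). There the obstacle is the bias caused by small jumps. We meet a second obstacle, which for Hölder exponent $\beta\le1$ dominates that bias when $1<\alpha<(1+\sqrt5)/2$: the path can jump into a region and leave it almost at once. Such points are jump analogues of the thin points of Brownian motion studied by Dembo et al. (2000). To our knowledge, neither the conditions in the table nor this effect on the rate have appeared before.

Section 2 sets out the model. Sections 3 and 4 treat jumps of finite and infinite variation. Section 5 gives the rates and Section 6 concludes. All proofs are in Appendix A.

## 2 Model setup

On a filtered probability space satisfying the usual conditions, let

$$X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma(X_s)\,dW_s+\int_0^t\!\!\int_{|z|\le1}z\,\tilde m(ds,dz)+\int_0^t\!\!\int_{|z|>1}z\,m(ds,dz).\tag{2.1}$$

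Here $m$ is the jump measure of $X$, its compensator is $F_t(dz)\,dt$, and $\tilde m$ is the compensated measure. Both $\mu_t$ and $F_t$ may depend on the whole past.

**Assumption 2.1** *For some $\alpha\in(0,2]$ there are a constant $A$ and a deterministic function $\psi$ such that*

1. *$|\mu_t|\le A$;*
2. *$c=\sigma\sigma^\top$ is continuous and $1/A\le\operatorname{tr}c(x)\le A$ for all $x$;*
3. *$\int(1\wedge|z|^2/u^2)\,F_t(dz)\le\psi(u)\le Au^{-\alpha}$ for $0<u\le1$, and $u^2\psi(u)\to0$ as $u\to0$.*

We write $\mathcal M_\alpha$ for this class of processes. Every Lévy measure satisfies condition 3 with $\alpha=2$, by dominated convergence. Lévy jumps of finite variation satisfy it with $\alpha=1$, and $\alpha$-stable jumps satisfy it with their own index. The matrix $c$ may be singular.

**Assumption 2.2** *The kernel $K:\mathbb R^d\to[0,\infty)$ is Lipschitz, $K(0)>0$, and $K(u)=O(|u|^{-6})$ at infinity. The bandwidth $h=h_n$ and threshold $\vartheta=\vartheta_n$ are positive and deterministic, and $h\to0$.*

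Assumption 2.2 is in force throughout. It allows the Gaussian and Epanechnikov kernels. Our notation is as follows.

- $\delta=T/n$, $t_i=i\delta$, $\Delta_iX=X_{t_i}-X_{t_{i-1}}$ and $\ell=\log(1/h)$.
- $w_i(x)=K((X_{t_{i-1}}-x)/h)$ and $D(x)=\delta\sum_{i=1}^nw_i(x)$.
- $\mathcal R$ is the closure of $\{X_t:0\le t\le T\}$, and $\|f\|_{\mathcal R}=\sup_{x\in\mathcal R}|f(x)|$, with the operator norm for matrices.

The threshold estimator is

$$\hat c_n(x)=\frac1{D(x)}\sum_{i=1}^nw_i(x)\,\Delta_iX(\Delta_iX)^\top I_{\{|\Delta_iX|^2\le\vartheta\}},\tag{2.2}$$

with $\hat c_n(x)=0$ if $D(x)=0$. We call it *uniformly consistent* if $\|\hat c_n-c\|_{\mathcal R}\to_P0$.

For comparison, Theorem 4.2 of Mancini and Renò (2006) states that $\hat c_n(x)\to_Pc(x)$ at a visited level $x$. It assumes $d=1$, bounded $K$ and $K'$, finite variation jumps with a stable-like Lévy density, and

$$\vartheta=\delta^\eta\ \ (0<\eta<1),\qquad \vartheta/h\to0,\qquad\delta\log(1/\delta)/h^4\to0.\tag{2.3}$$

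## 3 Threshold estimation: jumps of finite variation

We begin with the classes $\mathcal M_\alpha$, $\alpha\le1$. Here the Brownian part determines how little time the path can spend near a visited point.

**Theorem 3.1** *Let $0<\alpha\le1$ and $d\ge1$. If*

$$\frac\vartheta\delta\to\infty\qquad\text{and}\qquad\frac{\delta\ell^2+\vartheta\ell}{h^2}\to0,\tag{3.1}$$

*then $\hat c_n$ is uniformly consistent for every $X\in\mathcal M_\alpha$.*

*Conversely, let $d\ge3$ and let $K$ have compact support. If $\hat c_n$ is uniformly consistent for every Lévy process in $\mathcal M_\alpha$ with positive definite $c$ and jumps of finite variation, then (3.1) holds.*

**Remark 3.2** Condition (2.3) with $\eta>1/2$ implies (3.1). With a suitable threshold, (3.1) allows $h=n^{-a}$ for every $0<a<1/2$, whereas (2.3) requires $a<1/4$.

## 4 Threshold estimation: jumps of infinite variation

Our main result places no restriction on the Lévy measure.

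**Theorem 4.1** *Let $d\ge1$. If*

$$\frac\vartheta\delta\to\infty\qquad\text{and}\qquad\vartheta=O(h^4),\tag{4.1}$$

*then $\hat c_n$ is uniformly consistent for every $X\in\mathcal M_2$.*

*Conversely, let $d\ge3$ and let $K$ have compact support. If $\hat c_n$ is uniformly consistent for every Lévy process with positive definite $c$, then (4.1) holds.*

Between these two cases, the admissible bandwidths depend on the activity.

**Theorem 4.2** *Let $1<\alpha<2$ and $d\ge1$. If*

$$\frac\vartheta\delta\to\infty\qquad\text{and}\qquad\frac{\delta+\vartheta/\ell}{h^{2\alpha}}\to0,\tag{4.2}$$

*then $\hat c_n$ is uniformly consistent for every $X\in\mathcal M_\alpha$.*

*Conversely, let $d\ge3$ and let $K$ have compact support. If $\hat c_n$ is uniformly consistent for every Lévy process in $\mathcal M_\alpha$ with positive definite $c$, then $\vartheta/\delta\to\infty$ and $nh^{2\alpha}\to\infty$. When $\vartheta=O(\delta\log n)$, these two conditions are equivalent to (4.2).*

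**Remark 4.3** Every bandwidth allowed by (2.3) satisfies (4.1) with $\vartheta=h^4$. For the common choices $h\propto n^{-1/5}$ and $\vartheta=\delta^\eta$, condition (3.1) reads $2/5<\eta<1$ and condition (4.1) reads $4/5\le\eta<1$.

**Remark 4.4** At a single point, larger thresholds are allowed. Let $X\in\mathcal M_2$, $\vartheta/\delta\to\infty$, $\vartheta/h\to0$ and $\delta/h^2\to0$. Then $|\hat c_n(x)-c(x)|\,I_{\{D(x)\ge ah\}}\to_P0$ for every $x$ and $a>0$. This covers all the choices in (2.3). For $d=1$, the quantity $D(x)/h$ is the usual estimate of the occupation density.

## 5 Rates of convergence

For $0<\alpha<2$ and $0<\beta\le1$, let $\mathcal M_{\alpha,\beta}(A)$ consist of the processes that satisfy Assumption 2.1 with constant $A$ and have $|c(x)-c(y)|\le A|x-y|^\beta$. Put

$$r_n=\begin{cases}(\log^2n/n)^{\beta/(2\beta+2)},&\alpha\le1,\\ n^{-\beta/(2\beta+2\alpha)},&\alpha>1.\end{cases}$$

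**Theorem 5.1** *(i) Let $d\ge1$ and let $K$ have compact support. Take $h=r_n^{1/\beta}$ and $\vartheta=\kappa\delta\log n$, with $\kappa$ a sufficiently large constant depending on the class. Then, uniformly over $\mathcal M_{\alpha,\beta}(A)$,*

$$\|\hat c_n-c\|_{\mathcal R}=O_P\big(r_n+(\log n/n)^{1-\alpha/2}\big).$$

*(ii) Let $d\ge3$ and let $A$ be sufficiently large. There is $a>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde c_n}\ \sup_{X\in\mathcal M_{\alpha,\beta}(A)}P\Big(\|\tilde c_n-c\|_{\mathcal R}\ge a\big(r_n+(n\log n)^{-(1-\alpha/2)}\big)\Big)>0,$$

*where the infimum is over all estimators based on $X_{t_0},\dots,X_{t_n}$. For $d\ge4$ this remains true among uniformly elliptic models.*

The second term of the lower bound is due to Jacod and Reiß (2014).

**Remark 5.2** The term $r_n$ dominates in both bounds when

$$\alpha<\alpha^*(\beta)=\tfrac12\Big(2-\beta+\sqrt{\beta^2+4}\Big).$$

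In this range, for $d\ge3$, the threshold estimator attains the minimax rate, including its logarithmic factor. We always have $\alpha^*(\beta)\ge(1+\sqrt5)/2$. For $\alpha\ge\alpha^*(\beta)$ the two bounds differ by a factor of order at most $(\log n)^{2-\alpha}$.

## 6 Conclusions

Under Assumptions 2.1 and 2.2, a suitably tuned threshold estimator recovers the diffusion matrix on the whole visited set. Neither local time nor finite variation of the jumps is needed. The accuracy is governed by the least visited points, which for $\alpha>1$ and $d\ge3$ are created by pairs of jumps.

Three questions remain open here. For $d\le2$ we prove only sufficiency and the upper bound on the rate. For $1<\alpha<2$ we do not determine the largest admissible threshold. For $\alpha\ge\alpha^*(\beta)$ a logarithmic gap remains in the rate.

## A Mathematical appendix

Throughout, $n$ is large. Constants $C$ depend only on $A,\alpha,d,T,K$ and on constants explicitly fixed in the argument. We write $E_i$ and $P_i$ for conditioning on $\mathcal F_{t_i}$, and keep $X$ constant after $T$.

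Multiplying $K$ by a constant, we assume that $K\le1$ and that $K$ is 1-Lipschitz. Fix $\rho\in(0,1]$ such that $K(u)\ge K(0)/2$ for $|u|\le\rho$. Set

$$\underline D=\inf_{x\in\mathcal R}D(x),\qquad\tau_\alpha=\begin{cases}h^2/\ell^2,&\alpha\le1,\\h^{2\alpha},&\alpha>1,\end{cases}$$

and $\omega(\eta)=\sup\{|c(y)-c(x)|:x\in\mathcal R,\ |y-x|\le\eta\}$. Since $\mathcal R$ is compact, $\omega(\eta)\to0$ almost surely as $\eta\to0$.

For $0<u\le1$ we use the decomposition

$$X_t=X_0+B^u_t+X^c_t+M^u_t+\sum_{s\le t}\Delta X_sI_{\{|\Delta X_s|>u\}}.\tag{A.1}$$

Here $X^c=\int\sigma(X)\,dW$, and $M^u$ is the compensated sum of the jumps of size at most $u$. The trace of its predictable variation grows at rate at most $u^2\psi(u)$. Since $F_t(|z|>y)\le Ay^{-\alpha}$ for $y\le1$,

$$\Big|\frac{dB^u_t}{dt}\Big|\le A+Au^{1-\alpha}+A\int_u^1y^{-\alpha}dy\le C(u^{1-\alpha}+u^{-1/2}).\tag{A.2}$$

Part (a) of the first lemma is an exit estimate in the manner of Pruitt (1981).

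**Lemma A.1** *Let $0<u\le1$.*

*(a) For every stopping time $S\le T$ and every $t>0$,*

$$P\Big(\sup_{s\le t}|X_{S+s}-X_S|>u\,\Big|\,\mathcal F_S\Big)\le p(t,u):=C\big(e^{-u^2/(Ct)}+t\psi(u)\big).$$

*(b) If $S_0\le S_1\le\cdots$ are stopping times with $|X_{S_{k+1}}-X_{S_k}|\ge u$ on $\{S_{k+1}\le T\}$, then $\sum_kP(S_k\le T)\le Cu^{-2}$.*

*(c) If $u\le1/2$, $p(\delta,u)\le1/2$ and $y$ is $\mathcal F_{t_j}$-measurable, then $E_j\,\#\{j<i\le n:|X_{t_{i-1}}-y|\le u\}\le Cnu$.*

*Proof.* (a) The bound is trivial unless $t/u^2$ is small, and then $B^u$ moves by at most $u/3$, by (A.2). A jump larger than $u$ occurs with probability at most $t\psi(u)$. Apply Doob's inequality to $M^u$ and the exponential martingale inequality to each coordinate of $X^c$.

(b) Choose $t=u^2/C$ such that $p(t,u/2)\le1/2$. Given $S_k\le T$, we have $S_{k+1}>(S_k+t)\wedge T$ with probability at least $1/2$. This can happen for at most $T/t+1$ indices $k$ with $S_k\le T$.

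(c) Let $f(z)=\chi(z)\sqrt{z^2+u^2}$, where $\chi$ is smooth, compactly supported and equal to 1 on $[-1,1]$. Then $|f|+|f'|\le C$ and $f''\ge(12u)^{-1}I_{[-2u,2u]}-C$. Apply Itô's formula to $f(X^k_s-y^k)$ for each coordinate $k$. The drift term and the jump compensator are at least $-C$ per unit of time. Summing over $k$ and using $\operatorname{tr}c\ge1/A$ gives

$$E_j\int_{t_j}^TI_{\{|X_s-y|\le2u\}}ds\le Cu.$$

If $|X_{t_{i-1}}-y|\le u$, then by (a) the interval $[t_{i-1},t_i]$ contributes at least $\delta/2$ to this integral in conditional mean. •

The next proof uses the two-sided oscillation argument of the Chentsov tightness criterion (see Billingsley, 1999).

**Lemma A.2** *Suppose $\delta=o(\tau_\alpha)$. Then $\ell\tau_\alpha/\underline D=O_P(1)$ if $\alpha\le1$, $\ \tau_\alpha/\underline D=O_P(1)$ if $1<\alpha<2$, and $\tau_\alpha/\underline D=o_P(1)$ if $\alpha=2$.*

*Proof.* Let $\delta\le t\le T/4$ and $q=p(3t,\rho h/2)$. Suppose that, for some $s\in[t,T-t]$, the path moves more than $\rho h$ away from $X_s$ both in $[s-t,s]$ and in $[s,s+t]$. Choose $k$ with $kt\le s-t<(k+1)t$, and let $S$ be the first time after $kt$ at which $|X-X_{kt}|>\rho h/2$. Then $S\le s<(k+2)t$, and within time $3t$ after $S$ the path moves more than $\rho h/2$ away from $X_S$. For each $k$ this has probability at most $q^2$.

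Outside an event of probability $2q$, the oscillations of $X$ on $[0,2t]$ and on $[T-2t,T]$ are at most $\rho h$. So, outside an event of probability $2q+Tq^2/t$, every $s\in[0,T]$ is an endpoint of an interval of length $t$ in $[0,T]$ on which $|X-X_s|\le\rho h$. That interval contains at least $t/(2\delta)$ of the times $t_0,\dots,t_{n-1}$. Since $D$ is continuous,

$$P\big(\underline D<K(0)t/4\big)\le2q+Tq^2/t.$$

For $\alpha\le1$, take $t=h^2/(C_1\ell)$ with $C_1$ large. Then $q\le C(h^2+t/h)$, and the bound tends to zero. For $\alpha>1$, take $t=ah^{2\alpha}$ with any fixed $a>0$. The bound is at most $o(1)+Ca\,(h^\alpha\psi(\rho h/2))^2$. The squared factor is bounded, and it tends to zero if $\alpha=2$. •

Fix a unit vector $e$ and put

$$Z_i=(e^\top\Delta_iX)^2I_{\{|\Delta_iX|^2\le\vartheta\}},\qquad\zeta_i=Z_i-E_{i-1}Z_i.$$

**Lemma A.3** *Let $\delta\le\vartheta\le1$ and $\delta\le h^2$.*

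*(a) We have $|\delta^{-1}E_{i-1}Z_i-e^\top c(X_{t_{i-1}})e|\le\omega(h)+Cb_n$, where*

$$b_n=\vartheta\psi(\sqrt\vartheta)+\sqrt{\delta/\vartheta}\;\vartheta^{1-\alpha/2}+\delta^{1/4}+\exp\big(-\vartheta/(C\delta)\big)+\delta/h^2.$$

*In particular $E_{i-1}Z_i\le C\delta$.*

*(b) For a sufficiently large constant $C_0$, if $\varepsilon\in(0,1]$ and $\tau>0$ satisfy*

$$C_0\Big(\delta+\vartheta^{2-\alpha/2}\exp\frac{\vartheta}{\varepsilon\tau}\Big)\le\varepsilon^2\tau,\tag{A.3}$$

*then for either choice of sign the variables $\xi_i=\pm\zeta_i/\varepsilon$ satisfy*

$$E_{i-1}\exp\big((\xi_i-\delta)/\tau\big)\le1.\tag{A.4}$$

*Proof.* (a) Take $u=\sqrt\vartheta$ in (A.1) and let $Y=\Delta_iB^u+\Delta_iX^c+\Delta_iM^u$. Replacing $\Delta_iX$ by $Y$ in $Z_i$ changes its conditional mean by at most $\vartheta\delta\psi(u)$. Next,

$$|Y|^2I_{\{|Y|>u\}}\le9\big(|\Delta_iB^u|^2+|\Delta_iM^u|^2+|\Delta_iX^c|^2I_{\{|\Delta_iX^c|>u/3\}}\big).$$

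By (A.2), $|\Delta_iB^u|\le C\sqrt\delta\,b_n$, and $b_n$ is bounded. With the Gaussian tail bound for $\Delta_iX^c$, this shows that removing the truncation costs at most $C\delta b_n$. Since $X^c$ and $M^u$ are orthogonal martingales,

$$\Big|E_{i-1}(e^\top Y)^2-E_{i-1}\int_{t_{i-1}}^{t_i}e^\top c(X_s)e\,ds\Big|\le C\delta b_n.$$

Finally, $X$ stays within $h$ of $X_{t_{i-1}}$ on this interval, except with conditional probability $p(\delta,h)\le C\delta/h^2$. The supremum of $|c-c(X_{t_{i-1}})|$ over that ball is $\mathcal F_{t_{i-1}}$-measurable and at most $\omega(h)$.

(b) Put $\lambda=1/(\varepsilon\tau)$, so that $\lambda\le1/(C_0\delta)$. For $y\le\vartheta$, Lemma A.1(a) gives $P_{i-1}(Z_i>y)\le C\exp(-y/(C\delta))+C\delta y^{-\alpha/2}$. Hence

$$\begin{aligned}\log E_{i-1}\exp(\pm\lambda\zeta_i)&\le E_{i-1}\big[\exp(\lambda Z_i)-1-\lambda Z_i\big]\\&\le\lambda^2\int_0^\vartheta y\exp(\lambda y)\,P_{i-1}(Z_i>y)\,dy\\&\le C\lambda^2\delta\big(\delta+\vartheta^{2-\alpha/2}\exp(\lambda\vartheta)\big)\le\delta/\tau.\qquad\bullet\end{aligned}$$

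In the next two lemmas, $\tau=H\tau_\alpha$ with $H\ge1$ fixed, and $\delta\le\tau$. The $\xi_i$ are any $\mathcal F_{t_i}$-measurable variables that satisfy (A.4) and $E\sum_i|\xi_i|\le C/h$. Note that $\tau\ge h^4$.

**Lemma A.4** *Let $a_i(x)$ be $\mathcal F_{t_{i-1}}$-measurable and $(2/h)$-Lipschitz in $x$, with $0\le a_i(x)\le\bar a\wedge w_i(x)$ for a deterministic $\bar a=\bar a_n>0$. Then*

$$\sup_{x\in\mathbb R^d}\sum_ia_i(x)(\xi_i-\delta)\le8d\,\bar a\,\tau\ell+o_P(\tau).$$

*Proof.* Put $a_i'(x)=a_i(x)I_{\{|X_{t_{i-1}}-x|\le1\}}$. If $y$ is a point of $h^7\mathbb Z^d$ nearest to $x$, then $|a_i(x)-a_i'(y)|\le Ch^6$ by Assumption 2.2. This replacement changes the sum by $O_P(h^5)=o_P(\tau)$, uniformly in $x$.

For fixed $y$, (A.4) and Jensen's inequality show that

$$\exp\Big(\frac1{\bar a\tau}\sum_{i\le k}a_i'(y)(\xi_i-\delta)\Big),\qquad 0\le k\le n,$$

is a supermartingale. It equals 1 until an observation falls within distance 1 of $y$. So the sum at $y$ exceeds $8d\bar a\tau\ell$ with probability at most $h^{8d}P(\operatorname{dist}(y,\mathcal R)\le1)$. By Lemma A.1(b), the number of unit balls needed to cover $\mathcal R$ has mean at most $C$. Summing over $y$ therefore gives at most $Ch^{8d}h^{-7d}\to0$. •

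For $\alpha>1$ the factor $\ell$ must be removed. The idea is that, at a point with few observations, all the large weights come from a single short passage between two large increments.

**Lemma A.5** *Let $1<\alpha\le2$, and suppose also that $\xi_i\le\tau$ whenever $|\Delta_iX|>h/\ell$. Then*

$$\sup_{x\in\mathbb R^d}\Big(\sum_iw_i(x)\xi_i-9d\,D(x)\Big)\le O_P(\tau).$$

*Proof.* Points with $D(x)\ge\tau\ell$ are covered by Lemma A.4 with $a_i=w_i$. From now on, $D(x)<\tau\ell$. Put $\gamma=1/\ell$ and $L=\lceil\tau\ell^2/\delta\rceil$. Then

$$\text{any }L\text{ indices include one with }w_i(x)<\gamma.\tag{A.5}$$

For $t\le L\delta$ and $\gamma h/2\le u\le1$, the ratio $t/u^2$ is at most a fixed positive power of $h$, because $\alpha>1$. In this range, therefore,

$$p(t,u)\le Ctu^{-\alpha}.\tag{A.6}$$

Define $\phi_i=1\wedge(|\Delta_iX|/h-\gamma)_+$. By (A.6),

$$P_{i-1}(\phi_i>0)\le\pi:=C\delta(\gamma h)^{-\alpha},\qquad E_{i-1}\phi_i^3\le C\delta\int_0^1y^2(yh)^{-\alpha}dy\le C\delta h^{-\alpha}.\tag{A.7}$$

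*First step: splitting the weights.* Let $j_0=0$, and let $j_{k+1}$ be the first $j\in(j_k,n]$ with $|X_{t_j}-X_{t_{j_k}}|>\gamma h$, or $\infty$ if there is none. The nonempty blocks $I_k=\{i:j_k<i\le j_{k+1}\wedge n\}$ partition $\{1,\dots,n\}$. Set

$$\bar w_k=K\big((X_{t_{j_k}}-x)/h\big),\qquad v_k=(\bar w_k-5\gamma)_+,\qquad a_i=w_i-v_k\quad(i\in I_k).$$

On $I_k$ we have $|w_i-\bar w_k|\le\gamma$, and $\{i\in I_k\}\in\mathcal F_{t_{i-1}}$. So Lemma A.4 applies to the $a_i$ with $\bar a=6\gamma$. It gives, uniformly in $x$,

$$\sum_iw_i\xi_i\le2D(x)+O_P(\tau)+\sum_kv_k\sum_{i\in I_k}(\xi_i-2\delta).\tag{A.8}$$

*Second step: three properties of the path.* Call $(i,j)$ a *passage* if $0<j-i<L$ and $\phi_i\phi_j>0$. The following properties do not involve $x$, and we show that they hold with probability tending to one.

1. The oscillations of $X$ on $[0,L\delta]$ and on $[T-L\delta,T]$ are at most $\gamma h$.
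2. There is no $k$ with $j_{k+2}\le n$, $j_{k+1}-j_k<L$ and $j_{k+2}-j_{k+1}<L$.
3. There are no passages $(i,j)$ and $(i',j')$ with $j<i'$ and $|X_{t_{i'}}-X_{t_i}|\le\sqrt h$.

Property 1 follows from (A.6). By Lemma A.1(a) and (b), property 2 fails with probability at most

$$C(\gamma h)^{-2}p(L\delta,\gamma h)^2\le Ch^{2\alpha-2}\ell^{10}\to0.$$

For property 3, the expected number of passages is at most $nL\pi^2\le C\ell^6$. Given $(i,j)$, an offending index $i'$ has $\phi_{i'}>0$, and it has either $|X_{t_{i'-1}}-X_{t_i}|\le2\sqrt h$ or $|\Delta_{i'}X|>\sqrt h$. By Lemma A.1(c) and (A.6), the conditional mean number of such $i'$ is at most

$$Cn\sqrt h\,\pi+Cn\delta h^{-\alpha/2}\le Cn\pi\sqrt h.$$

Each has at most $L\pi$ partners $j'$ in conditional mean. So property 3 fails with probability at most $C(nL\pi^2)^2\sqrt h\to0$.

*Third step: only one block matters.* Assume properties 1–3. By (A.5), a block with at least $L$ indices has $\bar w_k\le2\gamma$. By (A.5) and property 1, the first and last blocks have $\bar w_k\le3\gamma$.

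So if $v_k>0$, then $I_k$ is neither first nor last and has fewer than $L$ indices. By property 2, both its neighbours have $\bar w_{k\pm1}\le3\gamma$. Since $|\bar w_k-\bar w_{k-1}|\le\gamma+|\Delta_{j_k}X|/h$, and likewise at the next boundary,

$$v_k\le\phi_{j_k}\wedge\phi_{j_{k+1}}.$$

Thus $(j_k,j_{k+1})$ is a passage. Also, $\bar w_k>5\gamma$ forces $|X_{t_{j_k}}-x|\le Ch\ell^{1/6}\le\sqrt h/2$. Two blocks with $v_k>0$ cannot be adjacent, so by property 3 there is at most one.

*Fourth step: the remaining block.* Let $S_{ij}=\sum_{i<l<j}(\xi_l-2\delta)$. The last index of the remaining block has $\phi>0$, and hence $\xi\le\tau$. So the final sum in (A.8) is at most $\tau+Q$, where

$$Q=\max_{1\le i<j\le n}(\phi_i\phi_j)^{1/2}(S_{ij})_+.$$

By (A.4),

$$E_i(S_{ij})_+^6\le C\tau^6E_i\exp(S_{ij}/\tau)\le C\tau^6\exp\big(-(j-i-1)\delta/\tau\big).$$

Conditioning successively at $t_{j-1}$, $t_i$ and $t_{i-1}$, and using (A.7), we obtain

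$$EQ^6\le\sum_{i<j}E\big[\phi_i^3(S_{ij})_+^6\phi_j^3\big]\le Cn(\delta h^{-\alpha})^2\,\tau^6\,\frac\tau\delta\le C\tau^6.$$

Hence $Q=O_P(\tau)$. •

**Proof of Theorems 3.1, 4.1 and 4.2.** *Sufficiency.*

By polarization, it is enough to treat finitely many unit vectors $e$. For $\eta>0$ and any $x$ with $D(x)>0$, Lemma A.3(a) gives

$$|e^\top(\hat c_n(x)-c(x))e|\le\frac{|\sum_iw_i(x)\zeta_i|}{D(x)}+\omega(h)+Cb_n+\omega(\eta)+\frac C{D(x)}\sup_{|u|>\eta/h}K(u).\tag{A.9}$$

Under each of (3.1), (4.1) and (4.2), we have $b_n\to0$ and $\delta=o(\tau_\alpha)$. By Lemma A.2, the last term is $O_P(h^2)$ uniformly on $\mathcal R$, for fixed $\eta$. Since $\eta$ is arbitrary, it remains to control the supremum $V_n$ of the first term over $\mathcal R$.

Suppose that (A.3) holds with $\tau=H\tau_\alpha$ and $h\le\varepsilon\le1$. Then $\xi_i=\pm\zeta_i/\varepsilon$ satisfies (A.4) and $E\sum_i|\xi_i|\le C/h$. If $\alpha>1$, our conditions also give $\vartheta\le h^2/\ell^2$. On $\{|\Delta_iX|>h/\ell\}$ we then have $Z_i=0$, so $|\xi_i|\le C\delta/\varepsilon\le\tau$. Applying Lemma A.4 if $\alpha\le1$, Lemma A.5 if $\alpha>1$, and then Lemma A.2, we get

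$$V_n=O_P(\varepsilon)\quad(\alpha<2),\qquad V_n\le9d\,\varepsilon+o_P(1)\quad(\alpha=2).\tag{A.10}$$

For $\alpha<2$, both (3.1) and (4.2) say that $\delta+\vartheta/\ell=o(\tau_\alpha)$. Take $H=1$ and

$$\varepsilon=\ell^{-1}\vee\big((\delta+\vartheta/\ell)/\tau_\alpha\big)^{1/3}\to0.$$

Then $\vartheta/(\varepsilon\tau)=o(\ell)$ and $\vartheta\le h^2$, so

$$\vartheta^{1-\alpha/2}\exp\big(\vartheta/(\varepsilon\tau)\big)\le h^{2-\alpha-o(1)}\le1/\ell.$$

The left side of (A.3) is thus at most $C_0\varepsilon^3\tau$. So (A.3) holds, and $V_n\to_P0$.

For $\alpha=2$, fix $\varepsilon\in(0,1]$. Under (4.1), condition (A.3) holds for a large enough fixed $H$. Since $\varepsilon$ is arbitrary, (A.10) gives $V_n\to_P0$. •

**Proof of Remark 4.4.** Fix $\varepsilon$. Condition (A.3) holds with $\alpha=2$ and $\tau$ a large multiple of $\vartheta$. The exponential supermartingale at the single point $x$ gives $|\sum_iw_i(x)\zeta_i|\le\varepsilon D(x)+O_P(\vartheta)$. Now apply (A.9). •

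**Proof of Theorem 5.1(i).** *Upper bound.*

Take $\psi(u)=Au^{-\alpha}$, so that Lemmas A.1–A.5 hold uniformly over the class. We have $\delta/\tau_\alpha\asymp r_n^2$. Let $\tau=\tau_\alpha$ and let $\varepsilon$ be a large multiple of $r_n$, so that $\varepsilon\ge h$. Then $\vartheta/(\varepsilon\tau)=O(r_n\log n)\to0$ and $\vartheta^{2-\alpha/2}=o(\delta)$, so (A.3) holds. Also $\vartheta\le h^2/\ell^2$ if $\alpha>1$. Hence (A.10) gives $V_n=O_P(r_n)$.

In (A.9), take $\eta$ to be a multiple of $h$ for which the last term vanishes. Then $\omega(h)+\omega(\eta)\le Cr_n$, and for $\kappa$ large $b_n\le C(r_n+\vartheta^{1-\alpha/2})$. •

For the converse statements we need visited points that the rest of the path avoids. Consider symmetric Lévy processes $U$, started at 0, for which there is $p_0>0$ with

$$P\Big(\inf_{s\ge0}|U_s-y|>h\Big)\ge p_0\qquad\text{whenever }|y|\ge2h>0.\tag{A.11}$$

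Property (A.11) holds for $\Sigma W$ in dimension at least 3, with $\Sigma$ invertible. Indeed, by scaling we may take $h=1$, and the avoidance probability is continuous and positive outside the unit ball and tends to 1 at infinity. It then holds for $\Sigma W$ time-changed by an independent subordinator, since the range only shrinks. This includes $\Sigma(W+S)$ with $S$ an independent isotropic stable process.

Property (A.11) also holds for an isotropic stable process of index less than 2 in the plane. Its probability of avoiding the unit ball is positive outside the ball and increases with the distance (Blumenthal et al., 1961), and scaling applies again.

Take $m$ consecutive intervals of equal length in $[0,T]$, called *slots*, and mark a time at the same position in each. The value of $U$ at that time is the *marked point*. Let $G$ be an event of probability $q>0$, determined by the increments within a slot, on which the values of $U$ at both ends of the slot are at distance at least $2h$ from the marked point. A slot is *isolated* if $G$ occurs in it and, at all times outside its interior, $U$ is at distance more than $h$ from the marked point.

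**Lemma A.6** *Under (A.11), the number $N$ of isolated slots satisfies*

$$P\big(N>p_0^2mq/2\big)\ge\frac{p_0^4}4\,\frac{mq}{1+mq}.$$

*Proof.* The increments before, within and after a slot are independent. Read backwards from the start of the slot, the past is a copy of $U$, up to the choice of left or right limits. Applying (A.11) to the past and to the future gives $EN\ge p_0^2mq$. The number of slots in which $G$ occurs is binomial and dominates $N$, so $EN^2\le mq+(mq)^2$. The Paley–Zygmund inequality gives the claim. •

We also use a standard tail bound. If $U$ is isotropic $\alpha$-stable, possibly plus an independent Brownian motion, then

$$P(|U_t|\ge u)\ge C^{-1}(1\wedge tu^{-\alpha}).\tag{A.12}$$

**Proof of Theorems 3.1, 4.1 and 4.2.** *Necessity.*

Rescaling $h$ by a constant, we may assume that $K$ vanishes outside the unit ball. In each step we suppose that a condition fails along a subsequence. We then give one Lévy process for which the error stays bounded away from zero, with probability bounded away from zero, along a subsequence. We use as many slots as fit in $[0,T]$. By Lemma A.6, it suffices that $mq$ stays bounded below and that an isolated slot forces such an error.

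*First step: $\vartheta/\delta\to\infty$.* If $\vartheta\le C_1\delta$, then $\operatorname{tr}\hat c_n\le C_1$. So consistency fails for $X=\sqrt{C_1+1}\,W$.

*Second step: $\delta\ell^2/h^2\to0$.* Otherwise $h\le C_1\sqrt\delta\log n$ along a subsequence. Use slots of $2\lceil\kappa\log n\rceil$ sampling intervals, marked at the midpoint. Let $G$ require that $\Delta_iW^1\ge2\sqrt\delta$ and $|\Delta_iW|\le3\sqrt\delta$ for every increment in the slot. For small fixed $\kappa$ we have $q\ge C^{-1}n^{-1/2}$, so $mq\to\infty$.

Take $X=aW$ with $a=C_1/\kappa$. On $G$, both ends are at distance at least $2h$ from the marked point $x$. If the slot is isolated, only its own increments enter $\hat c_n(x)$, and by the first step none is truncated. So $\hat c_n(x)_{11}\ge4a^2$, whereas $c_{11}=a^2$.

*Third step: $nh^{2\alpha}\to\infty$ when $1<\alpha<2$.* Suppose $h^{2\alpha}\le C_1\delta$, and let $X=W+S$ with $S$ isotropic $\alpha$-stable. Use the sampling intervals as slots, marked at the midpoint. Let $G$ require a displacement of at least $2h$ over each half. By (A.12), $q\ge\delta/C$, so $mq\ge1/C$. At the marked point of an isolated slot we have $D=0$, so $\hat c_n=0$, whereas $c$ is the identity.

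This proves the converse in Theorem 4.2. Its last assertion follows by treating separately the case $h\le n^{-1/(4\alpha)}$, where $\log n\le4\alpha\ell$, and the case $h>n^{-1/(4\alpha)}$, where $\delta\log n/h^{2\alpha}\to0$.

*Fourth step: a jump below the threshold.* Let $X$ satisfy (A.11), with $c_{22}=1$ and Lévy measure $\nu$. Let $v=v_n\le\vartheta$ satisfy $v/\delta\to\infty$ and $v/h^2\to0$. Let $t$ be the largest multiple of $\delta$ not exceeding $K(0)v/50$, and use slots of length $3t$, marked after the first third. Put

$$\Gamma_v=\{z:|z_2|\ge5\sqrt v/8,\ |z|\le7\sqrt v/8\}.$$

Let $G$ require the following.

- The displacements over the first and last thirds are at least $3h$.
- The middle third contains exactly one jump in $\Gamma_v$.
- With that jump removed, the path stays within $\rho h/2$ of the marked point during the middle third, and its increment over the sampling interval containing the jump has norm at most $\sqrt v/8$.

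The jumps in the symmetric set $\Gamma_v$ are independent of the rest of $X$. By Lemma A.1(a), the third requirement therefore has conditional probability tending to one. Since $t\nu(\Gamma_v)$ is bounded,

$$mq\ge C^{-1}\nu(\Gamma_v)\,P(|X_t|\ge3h)^2.\tag{A.13}$$

On $G$ the displacement over the middle third is at most $h$, so Lemma A.6 applies. At the marked point $x$ of an isolated slot we have $D(x)\le3t$. The increment containing the jump is not truncated, has weight at least $K(0)/2$, and has second coordinate at least $\sqrt v/2$ in modulus. Hence

$$\hat c_n(x)_{22}\ge\frac{K(0)v}{24t}\ge2.$$

So uniform consistency fails whenever the right side of (A.13) stays bounded below.

*Fifth step: $\vartheta\ell/h^2\to0$.* Otherwise $v:=\kappa h^2/\ell\le\vartheta$ along a subsequence, for some $\kappa>0$, and $v/\delta\to\infty$ by the second step. Take

$$X=\operatorname{diag}(a,1,\dots,1)(W+S),$$

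with $S$ isotropic stable of index $\alpha/2$. Then $\nu(\Gamma_v)\ge C^{-1}h^{-\alpha/2}$. Since $h^2/t=O(\ell)$, for large fixed $a$ we have

$$P(|X_t|\ge3h)\ge\tfrac12P(a|W^1_t|\ge3h)\ge C^{-1}h^{\alpha/8}.$$

So the right side of (A.13) tends to infinity. Together with the first two steps, this proves the converse in Theorem 3.1.

*Sixth step: $\vartheta=O(h^4)$ when $\alpha=2$.* Otherwise there is a subsequence $(h_k,\vartheta_k)$ with $\vartheta_k\ge8^kh_k^4$. By the fifth step, $\vartheta_k/h_k^2\to0$. Take a subordinator with unit drift which, for each $k$, has jumps of size $h_k^2$ at rate $2^{-k}h_k^{-2}$ and jumps of size $\vartheta_k$ at rate $2^{-k}\vartheta_k^{-1}$. It is well defined, because the products of sizes and rates are summable.

Let $X$ be Brownian motion time-changed by this subordinator, so that $c$ is the identity. With $v=\vartheta_k$,

$$\nu(\Gamma_v)\ge C^{-1}2^{-k}/\vartheta_k,\qquad P(|X_t|\ge3h_k)\ge C^{-1}2^{-k}\vartheta_k/h_k^2.$$

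The right side of (A.13) is at least $C^{-1}8^{-k}\vartheta_k/h_k^4\ge C^{-1}$. This proves the converse in Theorem 4.1. •

**Proof of Theorem 5.1(ii).** *Lower bound.*

It suffices to bound the error below by each of the two terms separately. For $\alpha\le1$ the second term is $o(r_n)$.

For $1<\alpha<2$ we use Jacod and Reiß (2014, (4.1)–(4.3)), after rescaling time to $T=1$. They construct two sequences of driftless scalar Lévy processes with diffusion coefficients $1$ and $1+(n\log n)^{-(1-\alpha/2)}$. The Lévy measures have uniformly bounded integrals of $|z|^\alpha\wedge1$, and the total variation distance between the laws of the two samples tends to zero. Adding independent Brownian coordinates and evaluating the estimator at $X_0$ gives the second term.

For the first term, put $h=r_n^{1/\beta}$ and

$$(t,N)=\big(Hh^2/\ell,\ \lceil h^{-1/2}\rceil\big)\ \text{ if }\alpha\le1,\qquad(t,N)=(h^{2\alpha},1)\ \text{ if }\alpha>1,$$

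where $H$ is a large constant. In both cases $t\ge\delta$ and

$$h^{2\beta}t/\delta\le C\log(N+1).\tag{A.14}$$

*First step: the design.* Let $k=3$ if $d\ge4$, and $k=2$ if $d=3$. We find a Lévy process $U$ in $\mathbb R^k$ for which the following event $\mathcal E$ has probability bounded below: there are $N$ slots of length $t$, with midpoints $s_j$, such that $|U_s-U_{s_j}|>2h$ for all $s$ outside the $j$-th slot.

If $\alpha>1$, take $U=W+S$ when $k=3$ and $U=S$ when $k=2$, with $S$ isotropic $\alpha$-stable. If $\alpha\le1$ and $k=3$, take $U=W$. Apply Lemma A.6 with $2h$ in place of $h$, where $G$ requires a displacement of at least $4h$ over each half of the slot. In the stable cases, (A.12) gives $mq\ge1/C$. In the Brownian case, $q\ge C^{-1}h^{1/4}$ for $H$ large, so $mq/N\to\infty$.

If $\alpha\le1$ and $k=2$, take $U_s=(s,B_s)$ with $B$ a scalar Brownian motion. Call a slot with midpoint $s^*\in[2h,T-2h]$ a *peak* if $B_s<B_{s^*}-2h$ for all $s$ outside the slot with $|s-s^*|\le2h$. A peak has the property required in $\mathcal E$. For $H$ large, a slot is a peak with probability at least

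$$P(B_{t/2}\ge4h)^2\,P\Big(\sup_{s\le2h}B_s<2h\Big)^2\ge C^{-1}h^{5/4}.$$

A time interval of length $h$ in $[2h,T-2h]$ contains at least $1/h$ slots and at most one peak. It therefore contains a peak with probability at least $C^{-1}h^{1/4}$. These events are independent for intervals separated by gaps of length $4h$. So the number of peaks dominates a binomial variable with mean at least $C^{-1}h^{-3/4}$, and $P(\mathcal E)\to1$.

*Second step: the prior.* Let $\theta=(\theta_y)_{y\in h\mathbb Z^k}$ be independent fair bits, independent of $U$. For a small constant $\kappa>0$, set

$$g_\theta(u)=1+\kappa h^\beta\sum_y\theta_y\big(1-|u-y|/h\big)_+.$$

The summands have bounded overlap, so $g_\theta$ is $\beta$-Hölder with constant $C\kappa$. Let $X=(U,Y,W'')$, where $dY_s=\sqrt{g_\theta(U_s)}\,dW'_s$. Here $W'$ and $W''$ are further independent Brownian motions, and $W''$ fills any remaining coordinates. For large $A$, this process belongs to $\mathcal M_{\alpha,\beta}(A)$ for every $\theta$. It is uniformly elliptic if $d\ge4$.

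*Third step: testing.* Condition on $U$, $W''$ and $\theta$, and suppose that $\mathcal E$ occurs. Use the first $N$ slots with the stated property, and let $y_j$ be a lattice point nearest to $U_{s_j}$. Put $\theta^0=\theta$, and let $\theta^j$ be $\theta$ with the bit at $y_j$ flipped.

This flip changes $g_\theta(U_s)$ only during the $j$-th slot. It changes $g_\theta(U_{s_j})$ by more than $\kappa h^\beta/8$, since $1-\sqrt3/2>1/8$.

Reveal $Y$ at the sampling times and at $s_1,\dots,s_N$, and let $Q_j$ be the conditional law of these values under $\theta^j$. The increments are independent centred Gaussian variables. At most $t/\delta+3$ of them meet the $j$-th slot, and their variances change by a relative amount of at most $\kappa h^\beta$. By (A.14),

$$\mathrm{KL}(Q_j,Q_0)\le C\kappa^2\log(N+1).$$

For small $\kappa$, every test among $Q_0,\dots,Q_N$ thus has average error probability at least $1/4$. This follows from Pinsker's inequality when $N=1$ and from Fano's lemma when $N\to\infty$ (Tsybakov, 2009, Chapter 2).

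The points $X_{s_1},\dots,X_{s_N}$ belong to $\mathcal R$ and are known from the revealed data. So an estimator with $\|\tilde c_n-c\|_{\mathcal R}<\kappa h^\beta/16$ identifies $j$. Given $U$, each $\theta^j$ has the same law as $\theta$. Averaging over $j$, $\theta$, $U$ and $W''$, we conclude that under the prior

$$P\big(\|\tilde c_n-c\|_{\mathcal R}\ge\kappa r_n/16\big)\ge P(\mathcal E)/4.$$

The supremum over the class is at least this average. •
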